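# Robust vertex ordered median location on tree networks with interval edge lengths: a complexity classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the complexity of finding a minmax regret vertex of a tree with interval edge lengths under ordered median objectives. Vertices carry populations, written in binary. The rank weights are generated by a fixed profile that is nondecreasing, left-continuous and piecewise polynomial with rational data.

When clients are ranked by distance, there are three cases. The problem is polynomial if the objective combines the center, the median and at most one conditional median, which includes the unweighted $k$-centrum. For every other piecewise linear profile it is NP-hard on caterpillars, but solvable in pseudo-polynomial time on all trees. For all remaining profiles it is strongly NP-hard. If distances may also be multiplied by vertex priorities, then the centdians are the only objectives of the family that stay polynomial, unless P = NP.

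**Keywords** Minmax regret · Ordered median · Centdian · $k$-centrum · Interval edge lengths · Computational complexity

## 1 Introduction

The median of a network minimizes the total distance to the clients, and the center minimizes the largest distance. The centdian of Halpern (1976) minimizes a convex combination of the two. Other compromises are the $k$-centrum, which adds the $k$ largest distances (Slater, 1978), and the conditional median, which averages over a given fraction of the worst served population (Ogryczak & Zawadzki, 2002). All are ordered medians: the costs are sorted and then added with weights that depend on rank (Nickel & Puerto, 2005).

When the data are known only to lie in intervals, a standard goal is a location of minimum worst case regret. With interval edge lengths, the median and center problems are NP-hard on general networks (Averbakh, 2003), and trees have been studied one objective at a time. Chen and Lin (1998) gave a polynomial algorithm for the median. Averbakh and Berman (2000) gave one for the center, and Burkard and Dollani (2002) improved it. Seyyedi Ghomi and Baroughi (2024) turned to the vertex centdian. They proposed merging the worst case scenarios of the center and the median, and stated an $O(n^3\log n)$ bound.

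For fixed edge lengths, Conde (2008) treated the centdian with uncertain weights. Puerto et al. (2009) gave polynomial algorithms for ordered medians under several models of uncertain weights. We know of no corresponding result for interval edge lengths, even for the $k$-centrum.

The approach of Seyyedi Ghomi and Baroughi raises a general question. Does every compromise between center and median inherit their tractability on trees, or is the centdian special? We answer this for objectives given by a fixed piecewise polynomial profile, as defined in Sect. 2. With populations in binary, the answer is as follows.

| Objective | Ranking by distance | Ranking by priority × distance |
|---|---|---|
| Centdian, including center and median | polynomial | polynomial |
| Centdian with one conditional median term | polynomial | NP-hard |
| Any other piecewise linear profile | NP-hard, pseudo-polynomial | NP-hard |
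| Any profile that is not piecewise linear | strongly NP-hard | strongly NP-hard |

Thus one conditional median is tractable, while the sum of two with different fractions in $(0,1)$ is not. The algorithm rests on a sweep lemma, which reduces the choice of all edge lengths to four real parameters. The hardness proofs rest on a construction that turns the choice of a ranking of the clients into the choice of a robust vertex.

Section 2 states the problem and the two main theorems. Section 3 describes worst case scenarios and derives the algorithms. Section 4 proves the hardness results, and Sect. 5 concludes.

## 2 Problem statement

Let $T=(V,E)$ be a tree with $n$ vertices. Each edge $e$ has integer bounds $0\le l^-(e)\le l^+(e)$; rational bounds can be scaled to integers. A *scenario* $s$ gives every edge a real length between its bounds, and $d^s$ denotes the resulting distance.

Vertex $v$ has an integer *population* $w_v\ge0$ and a rational *priority* $\rho_v>0$. Put $W=\sum_v w_v>0$, and call $\mu_v=w_v/W$ the *mass* of $v$. Vertices of positive population are *clients*.

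A *profile* is a nondecreasing, left-continuous function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It is required to consist of finitely many polynomial pieces with rational coefficients and breakpoints. For a cost vector $t\ge0$ define

$$\Phi(t)=\int_0^\infty g\big(\mu\{v:t_v>\xi\}\big)\,d\xi=\sum_{k=1}^W\lambda_k t_{(k)},\qquad \lambda_k=g\Big(\frac kW\Big)-g\Big(\frac{k-1}W\Big).\tag{1}$$

Here $t_{(1)}\ge\dots\ge t_{(W)}$ are the costs of the $W$ persons, so that $t_v$ is listed $w_v$ times. This is the rank-dependent form of Yaari (1987). Some examples are:

- the median, $g(u)=u$, and the center, $g(u)=\mathbf 1[u>0]$;
- the conditional median, $g(u)=\min\{u,\beta\}/\beta$;
- a quantile, $g(u)=\mathbf 1[u>\beta]$;
- the mean plus half the Gini mean difference, $g(u)=2u-u^2$.

The cost of a vertex $x$ is $f(x,s)=\Phi\big((\rho_vd^s(x,v))_{v\in V}\big)$. Its regret is defined by

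$$R^s(x,y)=f(x,s)-f(y,s),\qquad R(x,y)=\max_sR^s(x,y),\qquad R(x)=\max_{y\in V}R(x,y).$$

A scenario attaining $R(x,y)$ is a *worst case scenario* for $(x,y)$. A vertex minimizing $R(x)$ is *robust*. For a fixed profile $g$, let $\mathrm{WROM}(g)$ be the problem of finding a robust vertex. Let $\mathrm{ROM}(g)$ be its restriction to $\rho\equiv1$.

**Theorem 2.1** *Let $g$ be a fixed profile.*

1. *$\mathrm{ROM}(g)$ is solvable in polynomial time if, for some $a,b,c$ and $0<\beta<1$,*
$$g(u)=a\,\mathbf 1[u>0]+cu+b\min\{u,\beta\}.\tag{2}$$
*The coefficient $b$ may be negative, and the four parameters may be part of the input.*
2. *If $g$ is piecewise linear but not of the form (2), then $\mathrm{ROM}(g)$ is NP-hard on caterpillars and solvable in pseudo-polynomial time on all trees.*
3. *If $g$ is not piecewise linear, then $\mathrm{ROM}(g)$ is strongly NP-hard, even with all populations in $\{0,1\}$.*

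**Theorem 2.2** *$\mathrm{WROM}(g)$ is solvable in polynomial time if $g$ is a centdian profile, that is, $g(u)=a\,\mathbf 1[u>0]+(1-a)u$ with $0\le a\le 1$. For every other fixed profile it is NP-hard, with populations in binary.*

The hardness statements hold even if only the vertex, and not its regret, is requested. Theorem 2.1(3) with $g(u)=2u-u^2$ also gives strong NP-hardness for the classical convex ordered median with multiplicative vertex weights. One takes weights in $\{0,1\}$ and pads $\lambda$ with zeros.

**Remark 2.3** The scenarios of Seyyedi Ghomi and Baroughi (2024) use only endpoints of the intervals. For general weights this does not suffice, even for their objective $\max_v w_vd(x,v)+\sum_vw_vd(x,v)$.

Let $x$ have weight 4 and one adjacent leaf at distance 12. Let $y$ have six adjacent leaves at distance 1. All weights except that of $x$ are 1, and the edge $xy$ has length $L\in[0,7]$. Every leaf is always worse than its neighbor, and

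$$R^s(x,y)=2L+12-\max\{12+L,\,4L\}.$$

This equals $0,4,-2$ at $L=0,4,7$. Thus $R(x)=4$ and $R(y)=2$, although $x$ is optimal at both endpoints. Our proofs allow interior lengths and do not use the lemmas of that paper.

## 3 Worst case scenarios of the robust ordered median problem

It suffices to compute $R(x,y)$ for every ordered pair $x\ne y$. In this section $\rho\equiv1$, except at the end of Sect. 3.3.

Let $x=x_0,x_1,\dots,x_r=y$ be the path from $x$ to $y$, with edges $e_1,\dots,e_r$. Deleting these edges leaves *branches* $T_0,\dots,T_r$, where $T_j$ is rooted at $x_j$. In a given scenario put $p_j=d(x,x_j)$ and $L=p_r$. For $v\in T_j$, let $h_v=d(x_j,v)$ be its *depth*. Then

$$d(x,v)=p_j+h_v,\qquad d(y,v)=L-p_j+h_v.\tag{3}$$

The difference $\delta_j=2p_j-L$ of these two distances is nondecreasing in $j$.

### 3.1 Worst case lengths on the path

Call the path *front-loaded* if its lengths arise as follows. Start from the lower bounds, raise $e_1,e_2,\dots$ in turn to their upper bounds, and stop when the total reaches $L$. At most one edge then has an interior length, and

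$$p_j=\min\Big\{\sum_{k\le j}l^+(e_k),\ L-\sum_{k>j}l^-(e_k)\Big\}.\tag{4}$$

**Lemma 3.1** *If the objective is a nondecreasing function of the distance vector, then some worst case scenario for $(x,y)$ has a front-loaded path.*

**Proof** Keep $L$ and $h$ fixed. The right side of (4) is an upper bound on $p_j$ in every scenario with total path length $L$. By (3), front-loading decreases no distance from $x$ and increases no distance from $y$. □

### 3.2 Worst case scenarios of the robust conditional median problem

Put $M(t)=\int_0^\infty\min\{\mu\{v:t_v>\xi\},\beta\}\,d\xi$. Let $Q(t)=t_{(\lceil\beta W\rceil)}$, which is continuous in $t$. We use the standard formula (Rockafellar & Uryasev, 2000; Ogryczak & Tamir, 2003)

$$M(t)\le\beta\alpha+\sum_v\mu_v(t_v-\alpha)^+\quad\text{for all real }\alpha,\text{ with equality at }\alpha=Q(t).\tag{5}$$

Fix any path lengths, and write $d_x(h)$ and $d_y(h)$ for the two vectors in (3). Given vectors $0\le h^-\le h^+$, an index $q\in\{0,\dots,r\}$ and $\tau\ge0$, define the *sweep vector*

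$$h^{q,\tau}_v=\begin{cases}h^-_v&v\in T_j,\ j<q,\\ \min\{h^+_v,\ h^-_v+\tau\}&v\in T_q,\\ h^+_v&v\in T_j,\ j>q.\end{cases}$$

**Lemma 3.2** *The maximum of $\Psi(h)=M(d_x(h))-M(d_y(h))$ over $h^-\le h\le h^+$ is attained at a sweep vector.*

**Proof** Take any $h$ in the box and put $\alpha=Q(d_y(h))$. We first find a sweep vector $\hat h$ such that, with $\hat\alpha=Q(d_x(\hat h))$,

$$\hat h=h^+\text{ on }T_j\ \text{ if }\alpha+\delta_j>\hat\alpha,\qquad \hat h=h^-\text{ on }T_j\ \text{ if }\alpha+\delta_j<\hat\alpha.\tag{6}$$

For $0\le j\le r+1$, let $h^j$ equal $h^-$ on $T_0,\dots,T_{j-1}$ and $h^+$ elsewhere. Each $h^j$ is a sweep vector. Put $Q_j=Q(d_x(h^j))$.

If $Q_{j+1}>\alpha+\delta_j$ for all $j\le r$, take $\hat h=h^{r+1}$. Otherwise let $q$ be the least index with $Q_{q+1}\le\alpha+\delta_q$.

**Case 1.** Suppose $Q_q\le\alpha+\delta_q$. Take $\hat h=h^q$. If $q>0$, minimality gives $Q_q>\alpha+\delta_{q-1}$. Hence (6) holds.

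**Case 2.** Suppose $Q_q>\alpha+\delta_q$. As $\tau$ grows, $h^{q,\tau}$ moves continuously from $h^{q+1}$ to $h^q$. Some $\tau$ therefore gives $\hat\alpha=\alpha+\delta_q$, and (6) holds again.

For $v\in T_j$ put

$$\varphi_v(\xi)=(\xi+p_j-\hat\alpha)^+-(\xi+L-p_j-\alpha)^+.$$

This function is nondecreasing if $\alpha+\delta_j\ge\hat\alpha$, and nonincreasing if $\alpha+\delta_j\le\hat\alpha$. By (6), $\varphi_v(h_v)\le\varphi_v(\hat h_v)$ for all $v$. Applying (5) for the first and last inequalities gives

$$\Psi(h)\le\beta(\hat\alpha-\alpha)+\sum_v\mu_v\varphi_v(h_v)\le\beta(\hat\alpha-\alpha)+\sum_v\mu_v\varphi_v(\hat h_v)\le\Psi(\hat h).\qquad\square$$

Exchanging $x$ and $y$ shows that $-\Psi$ is maximized at a *reverse sweep vector*, defined with the branches in the opposite order.

### 3.3 Adding the center and the median

We treat the more general objective

$$f(x,s)=\max_v a_vd^s(x,v)+\sum_vc_vd^s(x,v)+b\,M\big(d^s(x,\cdot)\big),\tag{7}$$

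where $a_v\ge0$, $c_v\ge0$ and $c_v+b\mu_v\ge0$. Raising $t_v$ by $\varepsilon$ raises $M(t)$ by an amount between $0$ and $\mu_v\varepsilon$. So (7) is nondecreasing in the distances, and Lemma 3.1 applies.

Following Averbakh and Berman (2000), we guess the critical vertex of $x$. We also use its depth and the center value of $y$ as parameters.

A vector $h$ is the depth vector of a scenario exactly when it vanishes at the roots and satisfies

$$l^-(e)\le h_v-h_u\le l^+(e)\tag{8}$$

for each branch edge $e$ with parent $u$ and child $v$. On any branch, the constraints (8) are preserved by coordinatewise minima, by coordinatewise maxima and by adding a constant.

For $u,v$ in one branch, traverse the path from $u$ to $v$. Let $\Delta(u,v)$ be the sum of $l^+$ over its edges leading away from the root, minus the sum of $l^-$ over its other edges. Then (8) implies $h_v-h_u\le\Delta(u,v)$. Moreover, both $\Delta(u,\cdot)$ and $-\Delta(\cdot,u)$ satisfy (8).

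Given a vertex $i$ and numbers $L,\gamma,\zeta$, define $p_j$ by (4). For $v\in T_j$ put

$$\begin{aligned}h^+_v&=\min\Big\{\Delta(x_j,v),\ \min_{u\in T_j,\ a_u>0}\big(\gamma/a_u-L+p_j+\Delta(u,v)\big)\Big\},\\ h^-_v&=\max\big\{-\Delta(v,x_j),\ \zeta-\Delta(v,i)\big\},\end{aligned}\tag{9}$$

where the last term is omitted if $i\notin T_j$. Both vectors satisfy (8). At the roots we have $h^+\le0\le h^-$. Hence, whenever $h^-\le h^+$, all their sweep vectors and reverse sweep vectors are depth vectors of scenarios.

**Lemma 3.3** *For the objective (7), some worst case scenario for $(x,y)$ consists of a front-loaded path and a sweep vector of bounds (9) with $h^-\le h^+$. If $b<0$, the sweep is reversed.*

**Proof** Take a front-loaded worst case scenario, with depth vector $h$. Let $i$ attain $\max_va_vd(x,v)$, and put $\zeta=h_i$ and $\gamma=\max_va_vd(y,v)$. The inequalities $h_v-h_u\le\Delta(u,v)$ give $h^-\le h\le h^+$.

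By Lemma 3.2, we can replace $h$ by a sweep vector $\hat h$, reversed if $b<0$, without decreasing $b\Psi$. The median part of the regret does not depend on depths. Since $\hat h_i\ge h_i^-\ge\zeta$, the center value of $x$ does not decrease. Since $\hat h\le h^+$, the center value of $y$ stays at most $\gamma$. So the new scenario is also a worst case. □

**Lemma 3.4** *For the objective (7), all values $R(x,y)$ can be computed in polynomial time.*

**Proof** Let $\Lambda=\sum_el^+(e)$. Enumerate the vertex $i$, the index $q$, and the $r$ intervals of $L$ on which (4) is affine. The remaining parameters $(L,\gamma,\zeta,\tau)$ lie in a box in $\mathbb R^4$, with $0\le\zeta,\tau\le\Lambda$ and $0\le\gamma\le\Lambda\max_va_v$.

For each $v$ consider the quantities

$$h_v^-,\quad h_v^+,\quad h_v^-+\tau,\quad d(x,v),\quad d(y,v),\quad a_vd(x,v),\quad a_vd(y,v).$$

Each is built by minima and maxima from $O(n)$ explicit affine forms in the parameters. There are $O(n^2)$ forms in total. Subdivide the box by the $O(n^4)$ hyperplanes on which two distinct forms agree.

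On each relatively open face, all the listed quantities are affine and have a fixed weak order. The closed set $\{h^-\le h^+\}$ is therefore a union of faces, and the regret is affine on each of them. Its maximum is attained at a vertex of the subdivision.

There are polynomially many vertices, each the solution of four linear equations. We evaluate the regret at all those with $h^-\le h^+$. By Lemma 3.3, the largest value found is $R(x,y)$. □

For a profile (2), take $a_v=a\,\mathbf 1[w_v>0]$ and $c_v=c\mu_v$. Monotonicity of $g$ gives $a,c,c+b\ge0$, so Theorem 2.1(1) follows.

For a centdian with priorities, take $b=0$, $a_v=a\rho_v\mathbf 1[w_v>0]$ and $c_v=(1-a)\rho_v\mu_v$. This proves the positive part of Theorem 2.2.

### 3.4 Worst case scenarios for piecewise linear profiles

**Lemma 3.5** *For a fixed piecewise linear profile $g$, $\mathrm{ROM}(g)$ can be solved in time polynomial in $n$, $W$ and $\Lambda=\sum_el^+(e)$.*

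**Proof** With $\lambda_{W+1}=0$, we have

$$\Phi(t)=\sum_{k=1}^W(\lambda_k-\lambda_{k+1})(t_{(1)}+\dots+t_{(k)}).$$

Only a constant number of the coefficients are nonzero, and we consider only these $k$. Call $\alpha$ a *$k$-threshold* of $t$ if

$$w\{v:t_v>\alpha\}\le k\le w\{v:t_v\ge\alpha\}.\tag{10}$$

In that case $t_{(1)}+\dots+t_{(k)}=k\alpha+\sum_vw_v(t_v-\alpha)^+$.

Take a front-loaded worst case scenario for $(x,y)$. For each $k$, choose a $k$-threshold in $[0,\Lambda]$ for each of its two distance vectors. All path edges but one have integer lengths, which we keep fixed. Treat the remaining length $\xi$, the depths and the thresholds as variables.

Impose the constraints on depth vectors, the bounds on $\xi$, and the range $[0,\Lambda]$ for the thresholds. Also impose every weak inequality between a distance and a threshold of the same vector that holds in the chosen scenario. Throughout the resulting polytope, (10) remains valid and the regret is affine. Some vertex of the polytope is therefore a worst case scenario.

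Outside the column of $\xi$, every constraint row has at most one entry $1$, at most one entry $-1$, and zeros otherwise. That part of the matrix is totally unimodular. The column of $\xi$ has entries in $\{0,\pm1\}$. Expanding along it shows that every subdeterminant has absolute value at most the number of variables, which is $n+O(1)$. Hence the coordinates of the vertex are multiples of $1/D$ for some integer $1\le D\le n+O(1)$.

Enumerate $D$, and then $L$ and the thresholds on this grid. Subject to (10), the regret is now a constant plus a sum of functions of the single depths $h_v$. We maximize it by dynamic programming from the leaves of the branches.

A state at $v$ consists of $h_v$ and two counters for each threshold. The counters record the populations in the subtree of $v$ that lie strictly above, and weakly above, that threshold. Children are merged one at a time by adding counters and enforcing (8). The branches, with root depth zero, are then merged by adding counters, and only totals satisfying (10) are retained. There are $(D\Lambda+1)(W+1)^{O(1)}$ states per vertex, so the running time is as claimed. □

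## 4 Hardness of the remaining robust ordered median problems

We reduce from two NP-complete problems (Garey & Johnson, 1979). One is unweighted Max Cut. The other is Subset Sum: given positive integers $m_1,\dots,m_q$ with sum $A$, and an integer $0<B<A$, decide whether some subset sums to $B$.

Constants may depend on $g$. By left-continuity, we can fix a rational $\eta>0$ with $g(1-\eta)\ge0.9$.

### 4.1 From rankings to robust vertices

For an order $\pi$ of the clients, let $U_v$ be the mass preceding $v$. The *share* of $v$ is

$$\lambda_v(\pi)=g(U_v+\mu_v)-g(U_v).$$

Shares are nonnegative and sum to 1. We say that $\pi$ *sorts* $t$ if it lists the clients by nonincreasing cost. In that case $\Phi(t)=\sum_v\lambda_v(\pi)t_v$.

**Lemma 4.1** *For cost vectors $t,t'$, there are finitely many points $t^i$ on the segment between them with the following property. If $\pi_i$ is any order sorting $t^i$, then $\Phi(t)-\Phi(t')$ is a convex combination of the numbers $\sum_v\lambda_v(\pi_i)(t_v-t_v')$.*

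**Proof** Cut the segment into finitely many pieces on whose interiors the weak order of the coordinates is constant. Let $t^i$ be the midpoint of piece $i$. Then $\pi_i$ sorts the whole piece, so $\Phi$ is linear there with coefficients $\lambda_v(\pi_i)$. Add the increments over the pieces. □

A *ranking system* is a set of clients with populations, partitioned into *groups*. Group $j$ has a *class* in $\{-2,0,1,2\}$ and a nonempty open interval $I_j$ with integer endpoints. A client $v$ inherits the class $\sigma_v$ of its group. It also has an integer *offset* $o_v$, zero unless specified. Offsets within a group are distinct.

Choosing *shifts* $p_j\in I_j$ gives client $v$ of group $j$ the *level* $p_j+o_v$. If all levels are distinct, the order by increasing level is called *admissible*. Put

$$Z(\pi)=\sum_v\sigma_v\lambda_v(\pi),\qquad K(\pi)=2\sum_{v:\,\sigma_v=-2}\lambda_v(\pi)-1,$$

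and let $Z^*$ and $K^*$ be their maxima over admissible orders.

**Lemma 4.2** *Suppose we are given a ranking system whose groups have mass at most $\eta$, its value $K^*$, and a rational $Z_0$ such that*

$$K^*>0,\qquad 3|K(\pi)|<2Z_0\quad\text{for all admissible }\pi.\tag{11}$$

*In polynomial time one can construct an instance of $\mathrm{ROM}(g)$ with a vertex $z_0$ that is the only robust vertex if $Z^*>Z_0$, and is not robust if $Z^*<Z_0$. If all groups are single clients with offset zero, the tree is a caterpillar.*

**Proof** *Construction.* Put $\ell=2Z_0/K^*-2$, which exceeds 1 by (11). The *core* is a path $z_{-2},x,z_0,z_1,z_2$ with fixed edge lengths $\ell,2,1,1$ and no population.

Let there be $G$ groups. Put $\varepsilon=1/(G+1)$, and let $\Gamma$ be the least integer exceeding $(\ell+4)/\varepsilon$. Let $\Omega\ge1$ be the largest absolute value of an offset or interval endpoint, and put $H=40\Gamma\Omega$.

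A group $j$ of class $\sigma$ gets a root of population zero. It is joined to $z_\sigma$ by an edge of length $H-\Gamma p_j$, where $p_j$ ranges over $[\inf I_j+\varepsilon,\ \sup I_j-\varepsilon]$. Each client $v$ of the group is joined to this root by an edge of fixed length $\Gamma(o_{\max}-o_v)$, where $o_{\max}$ is the largest offset in the system. If all offsets are zero, contracting these last edges gives a caterpillar.

*Only the core matters.* Every distance between a core vertex and a non-core vertex lies in $[0.9H,1.1H]$. A core vertex therefore costs at most $1.1H$. A non-core vertex is at distance at least $1.8H$ from all clients of other groups, so it costs at least $1.8H\,g(1-\eta)>1.1H$. It is thus never optimal in a scenario, and it is not robust.

*Regrets on the core.* Put $C_\pi(z)=\sum_v\lambda_v(\pi)\,d(z,z_{\sigma_v})$. We claim that for core vertices $z,z'$,

$$R(z,z')=\max_{\pi\text{ admissible}}\big(C_\pi(z)-C_\pi(z')\big).\tag{12}$$

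For a client $v$ of group $j$ we have

$$d(z,v)=H+\Gamma o_{\max}-\Gamma\big(p_j-d(z,z_{\sigma_v})/\Gamma+o_v\big),$$

and $0\le d(z,z_{\sigma_v})/\Gamma<\varepsilon$. So every point between the distance vectors of $z$ and $z'$ corresponds to shifts inside the open intervals $I_j$. A small perturbation of those shifts removes all ties and gives an admissible order sorting that point. Lemma 4.1 now yields "$\le$" in (12).

Conversely, the shifts inducing an admissible order $\pi$ solve a system of strict difference constraints with integer data. The system has $G+1$ variables, one of them representing the origin. Every simple cycle of its constraint graph has weight at least 1 and at most $G+1$ arcs. Tightening every constraint by $\varepsilon$ thus creates no negative cycle.

Hence some scenario realizes $\pi$ with consecutive levels at least $\varepsilon$ apart. Since $\Gamma\varepsilon>\ell+4$, the order $\pi$ sorts the distances from every core vertex in that scenario. This proves (12).

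*The robust vertex.* Going from $z_{-2}$ to $z_2$, the function $C_\pi$ has slope $K(\pi)$ up to $z_0$ and slope at least $K(\pi)$ afterwards. By (11) and (12), $R(z,z')<2Z_0$ whenever $z'$ follows $z$ at distance at most 3. Also

$$R(z_0,z_{-2})=(\ell+2)K^*=2Z_0,\qquad R(z_0,x)=2K^*,\qquad R(x,z_{-2})=\ell K^*.$$

Finally, $d(x,z_\sigma)-d(z_2,z_\sigma)=2\sigma$ for each class $\sigma$, so $R(x,z_2)=2Z^*$.

It follows that $R(z_0)=2Z_0$, and that $R(x)<2Z_0$ if $Z^*<Z_0$.

Now let $Z^*>Z_0$. Then $R(x)>2Z_0$. An order attaining $Z^*$ has $K(\pi)<0$, so $C_\pi(z_{-2})>C_\pi(x)$ and $R(z_{-2})>2Z_0$. For an order attaining $K^*$, the function $C_\pi$ is strictly increasing, so $R(z_1)$ and $R(z_2)$ also exceed $2Z_0$. □

All our reductions modify the following *base system*. Cut $[0,1]$ at fixed rational points into *cells* of length at most $\eta$. Each cell gets a *pair* of one-client groups, of classes $-2$ and $2$, each with mass half the length of the cell. The two groups of a pair share an interval. Different pairs have disjoint intervals, arranged in the order of the cells.

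We always choose $W$ as a multiple of a fixed integer, so that all cell endpoints and midpoints are multiples of $1/W$.

Each pair can be ordered in either way, independently of the others. Put

$$\theta=\sum_{\text{cells }[u,u']}\Big|g(u)-2g\Big(\frac{u+u'}2\Big)+g(u')\Big|.\tag{13}$$

The base system has $Z^*=2\theta$, $K^*=\theta$ and $|K(\pi)|\le\theta$ for every admissible $\pi$.

### 4.2 Piecewise linear profiles

A piecewise linear profile that is not of the form (2) either has a jump in $(0,1)$, or is continuous on $(0,1]$ with at least two changes of slope.

**Lemma 4.3** *If $g$ is piecewise linear and has a jump at $\beta\in(0,1)$, then $\mathrm{ROM}(g)$ is NP-hard on caterpillars.*

**Proof** Let $J>0$ be the size of the jump. Choose the cells so that $\beta$ is the midpoint of a cell $[u,u']\subset(0,1)$. We require that this cell contain no other breakpoint and that $g(u')-g(u)\le1.01J$. Let $\theta'$ be the sum (13) over the other cells.

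Given a Subset Sum instance, take $W$ a sufficiently large constant multiple of $A$. Replace the pair of this cell by three blocks of one-client groups, placed in three successive disjoint intervals:

1. a client of class $-2$ and population $(\beta-u)W-B$;
2. *items* of class $-2$ with populations $m_1,\dots,m_q$, and a client $v^*$ of class 2 and population 1;
3. a client of class $-2$ holding the remaining population of the cell.

The jump contributes to the weight of rank $\beta W+1$. The client $v^*$ has this rank exactly when the items preceding it sum to $B$.

Only classes $\pm2$ occur, so $Z=-2K$. The cell contributes between $0.99J$ and $1.01J$ to $Z/2$ if $v^*$ has rank $\beta W+1$. Otherwise it contributes between $-1.01J$ and $-0.99J$. With $Z_0=2\theta'+1.8J$, we therefore have $Z^*>Z_0$ for yes-instances and $Z^*<Z_0$ for no-instances.

The share of $v^*$ is smallest when it is first or last in its block, so $K^*$ is computable. Moreover, $K^*\ge\theta'+0.99J$ and $|K(\pi)|\le\theta'+1.01J$. Thus (11) holds, and Lemma 4.2 applies. □

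**Lemma 4.4** *If $g$ is piecewise linear, is continuous on $(0,1]$, and changes slope at least twice in $(0,1)$, then $\mathrm{ROM}(g)$ is NP-hard on caterpillars.*

**Proof** Let $\beta_1<\beta_2$ be consecutive points where the slope changes. Make them the midpoints of two *special* cells. These cells are chosen to contain no other breakpoint, and to be neither adjacent, nor first, nor last. Then $\theta>0$.

In special pair $j\in\{1,2\}$, the *leader* is the client of class 2 if the slope decreases at $\beta_j$, and the client of class $-2$ otherwise. The other client is the *follower*.

Add one-client groups of class 0, called *items*, with populations $m_1,\dots,m_q$. Their common interval is the smallest one containing the intervals of both special pairs. Then change the populations of the pairs by $O(A)$ so that:

1. in each special pair, the class 2 client has $A$ more persons than the class $-2$ client;
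2. leader $j$ and all pairs before its own contain $\beta_jW-B$ persons in total;
3. the total population, including the items, is $W$.

Condition 2 is met by adjusting the pair just before each special pair, and condition 3 by adjusting the last pair. Take $W$ a sufficiently large constant multiple of $A$.

The items do not affect the shares of ordinary pairs. Such a pair either precedes all items, follows all items, or occupies ranks on which $g$ is affine. Its contribution can therefore be maximized separately.

Consider special pair $j$. Its contribution to $Z$ is at most the value obtained when all its class 2 persons are on the steeper side of $\beta_j$ and all its class $-2$ persons are on the other side. Any other position loses at least $2\kappa/W$, where $\kappa>0$ is the smaller of the two absolute changes of slope.

Let $A_j$ and $A_j'$ be the item populations preceding leader $j$ and follower $j$. By condition 2, the upper bound for this pair is attained exactly when the leader precedes the follower and

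$$A_j\le B\le A'_j.$$

If both special pairs attain their bounds, then $B\le A_1'\le A_2\le B$, so some subset sums to $B$. Conversely, given such a subset, place it before the first special pair and place the other items after the second. Both bounds can then be attained.

Let $\bar Z$ be the sum of the upper bounds over all pairs, and put $Z_0=\bar Z-\kappa/W$. Then $Z^*>Z_0$ for yes-instances and $Z^*<Z_0$ for no-instances.

To compute $K^*$, put each follower before its leader. By conditions 1 and 2, the class $-2$ client then lies entirely on the steeper side, wherever the items are. So all pairs can make their largest contributions to $K$ simultaneously.

Finally, $g$ is Lipschitz on $(0,1]$. Hence $Z_0=2\theta+O(A/W)$, $K^*=\theta+O(A/W)$ and $|K(\pi)|\le\theta+O(A/W)$. Condition (11) holds, and Lemma 4.2 applies. □

Lemmas 3.5, 4.3 and 4.4 prove Theorem 2.1(2).

### 4.3 Profiles that are not piecewise linear

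**Lemma 4.5** *If $g$ is not piecewise linear, then $\mathrm{ROM}(g)$ is strongly NP-hard, even with populations in $\{0,1\}$.*

**Proof** Take a graph with $\nu$ vertices and $m$ edges, and a target cut size $1\le k\le m$.

*The gadget.* All gadget clients have population 1. For each graph vertex $i$, create a group of class 0 with shift $p_i\in(0,4)$ and a group of class 1 with shift $p_i'\in(0,4)$.

Clients are created two at a time, in *tests*. The two clients of a test have different classes. The test is *passed* if the client of higher class comes later, and it then earns the difference of the classes. Both clients of test number $j$ have offset $10j$, except as stated in type 4. The tests are:

1. For each $i$, there are $m$ tests between a client of group $p_i$ and a new one-client group of class $-2$ with interval $(2,3)$. Passing earns 2 and requires $p_i>2$.
2. For each $i$, there are $2m$ tests between a client of group $p_i'$ and a new one-client group of class 2 with interval $(1,2)$. Passing earns 1 and requires $p_i'<2$.
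3. For each $i$, there are $2m$ tests between clients of groups $p_i$ and $p_i'$. Each earns 1 exactly when $p_i'>p_i$.
4. For both orientations $(i,i')$ of each edge, there is one test between clients of groups $p_i$ and $p'_{i'}$, with the offset of the former increased by 2. It earns 1 exactly when $p'_{i'}>p_i+2$.

We claim that the maximum total earning is $4m\nu$ plus the size of a maximum cut.

For each $i$, at most two of the inequalities $p_i>2$, $p_i'<2$ and $p_i'>p_i$ hold, and each allows an earning of at most $2m$. If fewer than two hold for some $i$, the total is at most $(4m\nu-2m)+2m=4m\nu$.

Otherwise every $i$ has $p_i>2$ or $p_i'<2$. A passed test of type 4 has $p_i<2$ and $p'_{i'}>2$, and hence $p_{i'}>2$. So these tests correspond to distinct edges leaving the set $\{i:p_i<2\}$. This proves the upper bound.

Conversely, given a cut, use $(p_i,p_i')=(1/3,2/3)$ on one side and $(10/3,11/3)$ on the other. Put the one-client groups at the midpoints of their intervals. This earns $4m\nu$ plus the size of the cut, which proves the claim.

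Let the gadget have $q$ clients. Put $P(\pi)=\sum_v\sigma_v\operatorname{pos}(v)$, where $\operatorname{pos}(v)\in\{1,\dots,q\}$ is the position of $v$ within the gadget. Test $j$ always occupies positions $2j-1$ and $2j$. Thus $P$ is the total earning plus a known constant. We can therefore compute an integer $P_0$ such that $\max P\ge P_0$ exactly when the graph has a cut of size at least $k$.

*Embedding the gadget.* There is an open interval on which $g$ is a polynomial and $g''\ne0$. Choose the base system with two adjacent cells inside this interval, so that $\theta>0$. Let $u_0$ be their common endpoint, and put $\kappa=g''(u_0)$.

Insert the gadget between the pairs of these two cells, and remove $q$ persons from one client of the later pair. The gadget client of overall rank $u_0W+j$ has share

$$\frac{g'(u_0)}W+\frac{\kappa\,(j-1/2)}{W^2}+O\Big(\frac{q^2}{W^3}\Big).$$

If $\kappa<0$, negate all intervals and offsets of the gadget before inserting it. This reverses its orders; we keep writing $\operatorname{pos}$ and $P$ for the unreversed positions. In either case the shares increase strictly with $\operatorname{pos}$, and the gadget contributes to $Z$ the amount

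$$Z_1+|\kappa|P(\pi)/W^2+O(q^3/W^3),$$

where $Z_1$ is computable and independent of $\pi$.

Take $W$ a sufficiently large constant multiple of $q^3$, so that the error is below $|\kappa|/(4W^2)$. Let $Z_2$ be the maximum contribution of the pairs, and put

$$Z_0=Z_1+Z_2+|\kappa|(P_0-\tfrac12)/W^2.$$

Then $Z^*>Z_0$ for yes-instances and $Z^*<Z_0$ for no-instances.

Gadget clients of class $-2$ occur only in tests of type 1. Taking all $p_i<2$ gives each of them its larger possible share, so $K^*$ is computable. Also $Z_0=2\theta+O(q/W)$, $K^*=\theta+O(q/W)$ and $|K(\pi)|\le\theta+O(q/W)$. Hence Lemma 4.2 applies.

*Size of the numbers.* The pieces of $g$ have fixed degree, so all shares have a common denominator bounded by a polynomial in $W$. Consequently, all lengths in Lemma 4.2 can be scaled to polynomially bounded integers. Finally, replace each population $w_v$ by $w_v$ leaves of population 1, attached by edges of length zero. □

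This completes the proof of Theorem 2.1.

### 4.4 Priorities

By Theorem 2.1, only the following case of Theorem 2.2 remains.

**Lemma 4.6** *If $g$ has the form (2) with $b\ne0$, then $\mathrm{WROM}(g)$ is NP-hard.*

**Proof** Scale a Subset Sum instance so that $q\le B\le A-q$. Take $W$ a sufficiently large constant multiple of $A$.

*Construction.* The core is now a single edge $xy$ of length 1, with no population. Use a base system in which $\beta$ is a cell endpoint. One client of each pair hangs from $x$ and the other from $y$.

Remove $2B$ persons from each client of the pair just before $\beta$, and $2(A-B)$ persons from each client of the pair just after $\beta$. All clients of pairs have priority 1, with one exception. In a fixed cell over which $g$ increases, the client at $y$ has a priority $\rho$ to be chosen below.

For each $m_i$ create a group of three clients, with priorities $1,2,3$ and populations $1,\ 4m_i-2,\ 1$. These groups hang from $y$ if $b>0$ and from $x$ if $b<0$. The client of priority 3 is joined to the core by an edge of length $H/3-10p_i$, where $p_i\in[1,4^q]$. The clients of priorities 2 and 1 are joined to it by edges of fixed lengths $H/6$ and $2H/3$.

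Define the *level* of a client by writing its weighted distance to the core as $H-10\cdot\text{level}$. The clients of group $i$ then have levels $p_i,2p_i,3p_i$.

Choose the edge intervals of each pair so that both of its levels range over one closed unit interval. Arrange these intervals in the order of the cells, with the range $[1,3\cdot4^q]$ inserted at $\beta$ and with gaps of length 1. Let $H$ be $10^4$ times the largest possible absolute level.

We will have $|\rho-1|\le0.01$. A core vertex then costs at most $1.01H$. A non-core vertex is at distance at least $0.3H$ from the core, so it costs at least $1.25H\,g(1-\eta)>1.01H$. Only $x$ and $y$ matter.

*Orders.* Consider any point on the segment between the cost vectors of $x$ and $y$. Each cost there exceeds the weighted distance to the core by an amount in $[0,3]$. An order sorting this point therefore respects all level gaps of size at least 1.

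In particular, the $q$ new groups occupy $4A$ consecutive ranks, of which the first $4B$ end at rank $\beta W$. Within each group, the clients appear in the order of priorities $1,2,3$.

Let $\omega(\pi)$ count the groups whose first person is among these $4B$ persons but whose last person is not. Then $0\le\omega\le q$, and $\omega=0$ implies a yes-instance.

For a yes-instance, $\omega=0$ is obtained by using the shifts $1,4,16,\dots$, with the chosen subset first. In every instance, $\omega=q$ is obtained with $p_i=2q+i$. Both choices have level gaps of at least 1. The pairs can be put in arbitrary orders at the same time, also with such gaps.

*Regrets.* The priorities of all $4A$ persons sum to $8A$, and those of the first $4B$ sum to $8B-\omega$. Hence the numbers averaged in Lemma 4.1, for the difference $f(x,s)-f(y,s)$, have the form

$$N(\pi)+N_0-|b|\,\omega(\pi)/W,\qquad N_0=\operatorname{sgn}(b)\,(8cA+8bB)/W,$$

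where $N(\pi)$ is the contribution of the pairs. Let $N_{\min}$ and $N_{\max}$ be its extreme values. Lemma 4.1 and the scenarios above give

$$R(y,x)=-N_{\min}-N_0+|b|q/W.$$

They also give $R(x,y)=N_{\max}+N_0$ for yes-instances, and $R(x,y)\le N_{\max}+N_0-|b|/W$ for no-instances.

The two orders of a pair with equal priorities make opposite contributions to $N$. For the exceptional pair, the two contributions sum to $(\rho-1)\bar\lambda$, where $\bar\lambda$ is its total share. Thus $N_{\min}+N_{\max}=(\rho-1)\bar\lambda$. Choose $\rho$ so that

$$(\rho-1)\bar\lambda=-2N_0+|b|(q+\tfrac12)/W.$$

Since $\bar\lambda$ is bounded below by a positive constant, we have $\rho=1+O(A/W)$, as required.

Now $R(x,y)-R(y,x)$ is positive for yes-instances and negative for no-instances. The larger of the two values is positive, because their sum is nonnegative. The only robust vertex is therefore $y$ for yes-instances and $x$ for no-instances. □

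## 5 Conclusions

For fixed piecewise polynomial profiles and populations in binary, we have classified the minmax regret vertex problem on trees with interval edge lengths. When clients are ranked by distance, the tractable objectives extend the centdian by exactly one conditional median term, unless P = NP. When priorities are allowed as well, only the centdians remain tractable.

We have not optimized the degree of the polynomial in Lemma 3.4, which is large, and we claim no faster algorithm for the centdian itself. The reductions for piecewise linear profiles use large populations. They do not decide the case of unit populations with lengths in binary, which includes the $k$-centrum with multiplicative vertex weights.
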